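# The interchange neighborhood for the parallel row ordering problem: a superquadratic lower bound for bounded multipliers and a fast local search

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization; Local search; Facility layout; Parallel row ordering problem; Lower bounds

**Abstract.** The parallel row ordering problem (PROP) asks for an ordering of $n$ facilities in two given rows that minimizes the total flow-weighted distance. Palubeckis showed that the objective values of all insertion neighbors of a solution can be listed in time $\Theta(n^2)$, and conjectured the same for interchange neighbors. We disprove the conjecture for real-arithmetic algorithms with bounded multipliers. This class contains the insertion procedure and allows sorting and branching free of charge. Without precomputed tables, every such algorithm needs $\Omega(n^2\log\log n)$ operations in the worst case. Within this class, a bound on the number of distinct differences between facility lengths guarantees quadratic time if and only if that bound is $O(n)$. We also present a local search algorithm for arbitrary real lengths. After an initialization taking $n^{2+o(1)}$ time and space, it explores the whole interchange neighborhood in $O(n^2\log\log n)$ time per iteration. The lower bound and the algorithm carry over to any fixed number of rows greater than one and to the corridor allocation problem.

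## 1. Introduction

Row layout problems model the placement of machines or departments along the aisles of a plant [1]. In the single row facility layout problem (SRFLP), all facilities lie on one line. In the parallel row ordering problem (PROP), due to Amaral [2], there are two lines, and the line of each facility is prescribed. Large instances are solved by metaheuristics built on local search (LS) [3–5]. Their speed depends on how quickly the neighbors of a solution can be evaluated.

Let $U=U_1\cup U_2$ be a set of $n$ facilities, where $U_r$ consists of the $n_r$ facilities of row $r$. Facility $u$ has length $L_u>0$, and the flow between $u$ and $v$ is $w_{uv}=w_{vu}\geqslant0$. A solution is a pair $p=(p_1,p_2)$, where $p_r$ is a permutation of $U_r$. Both rows start at the origin and have no gaps. If $x_u(p)$ is the center of $u$, then the function to be minimized is

$$F(p)=\sum_{\{u,v\}\subseteq U}w_{uv}\,|x_u(p)-x_v(p)|. \tag{1}$$

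An *insertion* moves one facility to another position in its row. An *interchange* swaps two facilities of the same row. As in [5], *exploring* a neighborhood means listing the objective values of all its members.

An interchange shifts every facility between the swapped pair by the difference of their lengths. We write

$$T=\{L_u-L_v\mid u,v\text{ belong to the same row}\},\qquad \sigma=|T|.$$

All logarithms are to base 2.

### 1.1. Related work

For the SRFLP, Kothari and Ghosh [6] explored both neighborhoods in $O(n^3)$ time, and Palubeckis [7] reduced this to $O(n^2)$. Herrán et al. [8] gave an $O(n^3)$ insertion procedure for layouts with several rows. Palubeckis [5] obtained the optimal bound $\Theta(n^2)$ for insertions in the PROP and conjectured that it also holds for interchanges. The PROP heuristics of Cravo and Amaral [3] and Liu et al. [4] rely on interchanges, but we know of no published resolution of the conjecture. Standard range-sum techniques, applied to Equation (6) below, give $O(n^2\log n)$ time. We take this as the baseline and claim no novelty for it.

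For the quadratic assignment problem, tables kept between iterations allow all interchanges to be evaluated in quadratic time [9]. That technique uses the fact that only two objects change location. Ergun and Orlin [10] handled the shifts caused by unequal lengths in weighted tardiness scheduling by summing piecewise linear functions; see also [11]. Equation (6) uses the same device. However, a job contributes one breakpoint, whereas a facility contributes one for each facility in the opposite row.

Our lower bound builds on the determinant method of Morgenstern [12]. Chazelle [13,14] developed its spectral form, allowed a limited number of unrestricted operations, and proved an $\Omega(n\log\log n)$ bound for off-line sums over rectangles. Raz [15] and Bürgisser and Lotz [16] treated bilinear maps with bounded coefficients by reducing them to linear maps. We use these ideas, together with a digit-reversal point set of the kind found in [17]. The new step is to encode $\Theta(n)$ independent rectangle-sum problems, each of size $\Theta(n)$, in the neighborhood of a single layout.

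Our algorithm uses two familiar ingredients: the staircase that a threshold traces in a sorted matrix of sums [18], and a tree with doubly exponentially varying degrees [19]. In our tree the degrees grow away from the root, which keeps updates cheap.

### 1.2. Contributions of this paper

We obtain the following results.

- Every real-arithmetic algorithm with bounded multipliers (Section 2.1) needs $\Omega(n^2\log\log n)$ operations in the worst case to explore the interchange neighborhood from scratch (Theorem 1). The insertion procedure of [5] belongs to this class and takes $O(n^2)$ time including its initialization. Thus the conjecture fails in a model in which its insertion counterpart holds.
- In the same model, we locate the threshold. The instances satisfying $\sigma\leqslant\sigma^*(n)$ can be handled in quadratic time if and only if $\sigma^*(n)=O(n)$ (Theorem 2).
- For arbitrary real lengths, we give an LS algorithm that takes $O(n^2\log\log n)$ worst-case time per iteration, after an initialization using $n^{2+o(1)}$ time and space (Theorem 3).

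The first result does not refute the conjecture for unrestricted algorithms. Also, the first and third results are not matching bounds, since the third uses preprocessing.

Section 2 proves the lower bound, and Section 3 presents the algorithms. Section 4 treats related problems. Section 5 lists open questions.

## 2. A lower bound for neighborhood exploration

### 2.1. Model of computation

The lengths and flows are real numbers. An algorithm may add, subtract, multiply, take reciprocals, and use constants from a fixed countable set. It may select its next operation by any means, including comparisons, sorting, indirect addressing, and random choices. It is not charged for this selection.

The arithmetic of a run thus forms a straight-line program from a countable collection. Each intermediate result is a rational function of the lengths and flows. An operation is *counted* if its result depends on the flows. Computation with lengths alone is free and unrestricted.

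We call an instance *normalized* if its total length and its total flow are both at most 1. This is only a choice of units.

**Definition.** Let $C\geqslant1$. A quantity $g$ is *$C$-bounded* at a given input if $|g|\leqslant C$ and $|\partial g/\partial L_u|\leqslant C$ for all $u\in U$. A multiplication is $C$-bounded if both factors are, and a reciprocal is $C$-bounded if its result is. Additions and subtractions are always regarded as $C$-bounded operations. An algorithm has *bounded multipliers* if, for some constant $C$, all its counted operations on normalized instances are $C$-bounded.

Lengths, coordinates, distances, sums of flows, and partial costs are all admissible factors. So are linear combinations of boundedly many of them with bounded coefficients. These are the only factors in the insertion procedure (see Propositions 1 and 2 and Algorithms 1–7 in [5]). The same is true of the algorithms in Section 3.

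### 2.2. Encoding rectangle sums in a layout

Consider $M$ points in $\{0,\dots,M-1\}\times\{0,\dots,R-1\}$ and $M$ rectangles $[\alpha,\alpha')\times[\beta,\beta')$ with integer corners in $[0,M]\times[0,R]$. Let $E$ be their incidence matrix, with rows indexed by rectangles and columns by points. We first choose a system for which $E$ has many large singular values.

**Proposition 1.** *Let $d\geqslant3$ be an integer, $R=d^d$, and $M$ a multiple of $R$. There is a system for which at least $0.6M$ eigenvalues of $E^{\mathsf T}E$ are at least $d$.*

**Proof.** For $0\leqslant c<M/R$ and digits $\xi_1,\dots,\xi_d\in\{0,\dots,d-1\}$, take the point

$$\Big(cR+\sum_{a=1}^d\xi_ad^{\,d-a},\ \ \sum_{a=1}^d\xi_ad^{\,a-1}\Big).$$

Fixing $c,\xi_1,\dots,\xi_{a-1}$ is equivalent to confining the first coordinate to an interval. Fixing $\xi_{a+1},\dots,\xi_d$ does the same for the second coordinate. Hence the $d$ points obtained by varying only $\xi_a$ are exactly the points of a rectangle. Taking all such sets gives $(M/R)\cdot d\cdot d^{d-1}=M$ rectangles.

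The matrix $E^{\mathsf T}E$ has one diagonal block $J_1+\dots+J_d$ for each $c$, where $J_a$ sums over the $a$th digit. The matrices $J_a$ are symmetric, commute, and have eigenvalues $0$ and $d$. Their common kernel has dimension $(d-1)^d<R/e<0.4R$. All other eigenvalues of their sum are at least $d$. □

Now we turn an arbitrary system into a layout. List the $M$ points and the $4M$ corners, with repetitions, in nondecreasing order of the first coordinate. In case of a tie, corners precede points. Number these items $0,\dots,m-1$, where $m=5M$, and let $h_i$ be the second coordinate of item $i$. Put $Q=R+4$ and let $0<\theta<1$. The solution $p$ is as follows.

- Row 1 starts with $m$ groups of total length $Q$ each. Group $i$ consists of a *probe* of length $h_i+1$, a *carrier* of length 2, and a *filler* of length $R+1-h_i$, in this order. The groups are followed by *long facilities* $l=0,\dots,m-1$ of lengths $(m+l)Q$.
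- Row 2 starts with a *spacer* of length $(m-\frac12)Q+\theta$. It is followed by *targets* $v=0,\dots,2m-2$ of length $Q$. The center of target $v$ is therefore $(m+v)Q+\theta$.
- If item $i$ is a point and $0\leqslant j<m$, then the flow between carrier $i$ and target $i+j$ is a variable $z_{ij}$. All other flows are zero.

There are $6m=30M$ facilities and $K=mM$ variable flows. Let $F_{kl}$ be the objective value after probe $k$ is interchanged with long facility $l$.

**Proposition 2.** *For $0<\theta<1$, each $F_{kl}$ is linear in $z$ and affine in $\theta$. Let $k_1,k_2,k_3,k_4$ be the items representing the corners $(\alpha,\beta)$, $(\alpha,\beta')$, $(\alpha',\beta)$, $(\alpha',\beta')$ of a rectangle $S$. Then*

$$\frac{\partial}{\partial\theta}\big(F_{k_1l}-F_{k_2l}-F_{k_3l}+F_{k_4l}\big)=-2\sum_{i:\ \text{item } i\text{ is a point in }S}z_{il}. \tag{2}$$

**Proof.** Before the move, the center of carrier $i$ is $iQ+h_i+2$. If $i<k$, this carrier stays to the left of all target centers. If $i\geqslant k$, it moves right by $(m+l)Q-h_k-1$. Its center minus the center of target $i+j$ then equals

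$$(l-j)Q+(h_i-h_k+1-\theta). \tag{3}$$

The second term has absolute value less than $Q$, and it is positive exactly when $h_i\geqslant h_k$. So (3) is positive if $j<l$, or if $j=l$ and $h_i\geqslant h_k$. Otherwise it is negative. These signs do not depend on $\theta$, which proves the first claim. Writing $[\cdot]$ for an indicator, we obtain

$$\frac{\partial F_{kl}}{\partial\theta}=\sum_{i,j}z_{ij}\Big(1-2[i\geqslant k][j<l]-2[i\geqslant k][h_i\geqslant h_k][j=l]\Big).$$

For a point $i$ and a corner $k$, we have $i\geqslant k$ exactly when the first coordinate of the point is at least that of the corner. Hence the first two terms cancel between $k_1$ and $k_2$, and between $k_3$ and $k_4$. By inclusion–exclusion, the signed sum of $[i\geqslant k][h_i\geqslant h_k]$ over the four corners is the indicator that point $i$ lies in $S$. □

Proposition 2 does not depend on the model of computation. Two explorations, at $\theta=1/3$ and $\theta=2/3$, give all $M$ rectangle sums for $5M$ arbitrary nonnegative weight vectors. A quadratic algorithm of any kind would therefore compute planar rectangle sums in constant amortized time per sum.

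### 2.3. Counting operations

**Theorem 1.** *Let $d\geqslant3$ be an integer, $n\geqslant30d^d$, $C\geqslant1$, and $\gamma=1/14400$. For every algorithm in the model of Section 2.1, there are a normalized instance with $n$ facilities and $\sigma\leqslant nd^d$, and a solution $p$, with the following property. Every run that correctly explores the interchange neighborhood of $p$ either performs more than $\gamma n^2$ counted operations that are not $C$-bounded, or performs at least*

$$\gamma n^2\,\frac{\log d-6}{\log(2C)} \tag{4}$$

*counted operations. In particular, every exploration algorithm with bounded multipliers needs $\Omega(n^2\log\log n)$ operations in the worst case.*

**Proof.** *The instance.* Put $R=d^d$ and $M=R\lfloor n/(30R)\rfloor\geqslant n/60$. Then $K=5M^2\geqslant n^2/720$. Build the layout of Section 2.2 from the system of Proposition 1. Append $n-30M$ facilities of length 1 and zero flow to row 2.

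The lengths in row 1 are integers below $2mQ$, and row 2 has at most three distinct lengths. Since $R\geqslant27$,

$$\sigma\leqslant4mQ+6\leqslant\tfrac23n(R+4)+6\leqslant nR.$$

Let $(\theta,z)$ range over $(0,1)\times(0,1/K)^K$. Scale all lengths by a factor independent of $\theta$ so that the instance is normalized, and let $\tau$ be the scaled length of the spacer. Objective values scale by the same factor, so (2) holds with $\partial/\partial\tau$ in place of $\partial/\partial\theta$.

Consider a straight-line program with designated outputs. Unless these outputs equal the $F_{kl}$ as rational functions of $(\tau,z)$, they are correct only on a set of measure zero. There are countably many programs, so we can fix an input outside all these sets. The outputs of any correct run on this input then have the same derivatives as the $F_{kl}$.

*Differentiating the run.* Suppose that such a run performs $s$ counted operations, of which at most $\gamma n^2\leqslant K/20$ are not $C$-bounded. With every input, constant, and intermediate result $g$, associate two row vectors in $\mathbb R^K$, evaluated at the fixed input:

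$$a(g)=\nabla_zg,\qquad b(g)=\frac{\partial}{\partial\tau}\nabla_zg.$$

For inputs and constants, these are unit or zero vectors. For uncounted operations, they are zero. For a sum or difference, they are added or subtracted. For $g=g'g''$, with the subscript $\tau$ denoting a derivative,

$$a(g)=g''a(g')+g'a(g''),$$
$$b(g)=g''b(g')+g'b(g'')+g''_\tau a(g')+g'_\tau a(g'').$$

For $g=1/g'$,

$$a(g)=-g^2a(g'),\qquad b(g)=-g^2b(g')-2gg_\tau a(g').$$

Thus a $C$-bounded operation creates two vectors. Each is a linear combination of earlier vectors whose coefficients have absolute values summing to at most $4C^2$.

Let $\bar E$ be the $K\times K$ block diagonal matrix consisting of $m$ copies of $E$, one for each $l$. By (2), every row of $\bar E$ has the form

$$-\tfrac12\big(b(g_1)-b(g_2)-b(g_3)+b(g_4)\big) \tag{5}$$

for four outputs $g_1,\dots,g_4$.

*Removing the unbounded operations.* The eigenvectors of $\bar E^{\mathsf T}\bar E$ with eigenvalue at least $d$ span a space of dimension at least $0.6K$. Take its subspace orthogonal to $a(g)$ and $b(g)$ for all counted operations $g$ that are not $C$-bounded. This subspace has dimension $r\geqslant0.6K-K/10=K/2$. Let the columns of a $K\times r$ matrix $P$ be an orthonormal basis of it. Then

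$$\det\big((\bar EP)^{\mathsf T}\bar EP\big)\geqslant d^{\,r}\geqslant d^{K/2}.$$

Multiply all vectors $a(g)$ and $b(g)$ on the right by $P$. The linear relations above are preserved, and the vectors of the unbounded operations become zero.

*The determinant bound.* Let $\mu$ be the largest absolute determinant of $r$ of the projected vectors created so far. Initially $\mu\leqslant1$, because the squares of the $r\times r$ minors of $P$ sum to 1. By multilinearity, each new vector increases $\mu$ by a factor of at most $4C^2$. At the end of the run, therefore, $\mu\leqslant(2C)^{4s}$.

By (5), each $r\times r$ minor of $\bar EP$ has absolute value at most $2^r\mu\leqslant2^K\mu$. There are at most $2^K$ such minors. The Cauchy–Binet formula gives

$$d^{K/2}\leqslant2^{3K}(2C)^{8s}.$$

Hence $s\geqslant K(\log d-6)/(16\log(2C))$. This implies (4) when $\log d\geqslant6$, and otherwise (4) is trivial.

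For the last assertion, take the largest $d$ with $30d^d\leqslant n$. Then $d=\Theta(\log n/\log\log n)$, so $\log d=\Theta(\log\log n)$. □

## 3. Interchange-based local search

From now on, time is measured on the usual real random access machine, with all operations charged. We describe the evaluation of interchanges in row 1. Row 2 is treated by exchanging the roles of the rows.

### 3.1. Move gains

Let $x_1<\dots<x_{n_1}$ and $y_1<\dots<y_{n_2}$ be the current centers in the two rows, and let $\omega_{ij}=w_{p_1(i)p_2(j)}$. Define

$$f_i(\xi)=\sum_{j=1}^{n_2}\omega_{ij}|\xi-y_j|,\qquad G(k,t)=\sum_{i=1}^kf_i(x_i+t).$$

For positions $k<l$, put $\delta_{kl}=L_{p_1(l)}-L_{p_1(k)}$.

**Proposition 3.** *Given $G(k,\delta_{kl})$ and $G(l-1,\delta_{kl})$ for all $k<l$, the objective values for all interchanges in row 1 can be computed in $O(n^2)$ time.*

**Proof.** An interchange splits row 1 into at most five pieces: the two swapped facilities and the three intervals they delimit. Each piece is translated, so its internal cost is unchanged. If pieces $I$ and $I'$ are translated by $s$ and $s'$, then the cost between them becomes

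$$\pm\sum_{i\in I,\,i'\in I'}w_{p_1(i)p_1(i')}(x_{i'}-x_i+s'-s),$$

with the sign determined by their new order. Two-dimensional prefix sums give this quantity in constant time.

Writing $\delta=\delta_{kl}$, the cost between the rows changes by

$$G(l-1,\delta)-G(k,\delta)+f_k(x_l+\delta/2)+f_l(x_k+\delta/2)-G(l,0)+G(k-1,0). \tag{6}$$

By merging with $y_1,\dots,y_{n_2}$ and keeping running sums, we can evaluate $f_i$ at $q$ sorted arguments in $O(n+q)$ time. For fixed $k$, the number $x_l+\delta/2$ increases with $l$, since it is the right end of $p_1(l)$ minus a constant. Similarly, $x_k+\delta/2$ increases with $k$ for fixed $l$. Thus the $f$ terms take $O(n^2)$ time in total, as do the values $G(k,0)$ and $F(p)$. □

**Theorem 2.** *Let $\sigma^*(n)\geqslant1$. The instances with $\sigma\leqslant\sigma^*(n)$ admit an $O(n^2)$-time interchange exploration algorithm with bounded multipliers if and only if $\sigma^*(n)=O(n)$.*

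**Proof.** Sort the lengths in each row. For each $u$, merge the sorted list of differences $L_u-L_v$ into a list of distinct values. A second round of merges locates every difference in the resulting sorted set $T$. Next, evaluate $f_i(x_i+t)$ for all $t\in T$ by one merge for each $i$, and accumulate over $i$. With Proposition 3, this explores the neighborhood in $O(n^2+n\sigma)$ time using bounded multipliers.

Conversely, suppose that $\sigma^*(n)/n$ is unbounded. For each $d$, infinitely many $n$ satisfy $\sigma^*(n)\geqslant nd^d$. By (4), no algorithm with bounded multipliers performs $O(n^2)$ operations on this class. □

In particular, the conjectured upper bound holds for integer lengths of size $O(n)$ and for instances with $O(\sqrt n)$ distinct lengths.

### 3.2. Tables that survive a move

Although an interchange may displace almost a whole row, most short intervals of the row move rigidly. We exploit this by storing tables that are invariant under translations. The shorter the intervals, the smaller the share of tables that a move destroys, and the more detailed the tables can be.

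Call $\kappa_{ij}=y_j-x_i$ the *key* of the pair $(i,j)$. Keys increase with $j$ and decrease with $i$. For a set $Y$ of pairs, let

$$\varphi(Y,t)=\sum_{(i,j)\in Y}\omega_{ij}(t-\kappa_{ij}).$$

If $Y$ is a product of two intervals, then $\varphi(Y,t)$ is available in constant time from the two-dimensional prefix sums of $\omega_{ij}$ and $\omega_{ij}\kappa_{ij}$. With $X(k,t)=\{(i,j)\mid i\leqslant k,\ \kappa_{ij}\leqslant t\}$, we have

$$G(k,t)=2\varphi(X(k,t),t)-\varphi([1,k]\times[1,n_2],t). \tag{7}$$

Assume that $n\geqslant4$. Put $\nu=\lceil\log n\rceil$, $\lambda=\lceil\nu/\log\nu\rceil$, $e_0=0$, and

$$e_{q+1}=\min\{\nu,\ e_q+1+\lfloor e_q/4\rfloor,\ e_q+\lambda\}. \tag{8}$$

Let $H$ be the first index with $e_H=\nu$. We have $e_1=1$. A step attaining the second term in (8) multiplies $e_q$ by at least $5/4$, and at most $\log\nu$ steps attain the third term. Hence $H=O(\log\log n)$.

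For each *level* $q=0,\dots,H$, divide the positions of each row into consecutive *blocks* of size $2^{\nu-e_q}$, the last block possibly being shorter. A *cell* of level $q$ is the product of a level-$q$ block of row 1 and a level-$q$ block of row 2. Level 0 has a single cell, and the cells of level $H$ are single pairs.

A cell of level $q<H$ is partitioned into at most $D_q^2$ cells of level $q+1$, called its *children*, where

$$D_q=2^{e_{q+1}-e_q}\leqslant\min\{2^{1+e_q/4},\,2^\lambda\}. \tag{9}$$

We order the children first by their block in row 1 and then by their block in row 2.

Let $Z$ be a cell of level $q<H$, and let $\kappa_Z$ be the key of its pair with the smallest $i$ and $j$. For a child $Z'$ and $\rho\in\{0,\dots,|Z|\}$, take the first $\rho$ pairs of $Z$ in order of their keys, and retain those lying in children that precede $Z'$. Summing over the retained pairs, we store

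$$A(Z',\rho)=\sum\omega_{ij},\qquad B(Z',\rho)=\sum\omega_{ij}(\kappa_{ij}-\kappa_Z).$$

Given the pairs of $Z$ in sorted order, its tables are built in $O(|Z|D_q^2)$ time by one scan per child. Translating either block changes all keys in $Z$ by the same amount, so the tables remain valid. We will only use values of $\rho$ that count all keys up to a threshold. The order of equal keys is therefore irrelevant.

**Proposition 4.** *Let $1\leqslant k\leqslant n_1$, and let $b$ be the number of indices $j$ with $\kappa_{kj}\leqslant t$. If $b=0$, then $X(k,t)$ is empty. Otherwise, let $Z_q=I_q\times J_q$ be the level-$q$ cell containing $(k,b)$, and let $\rho_q$ be the number of its pairs with key at most $t$. Let $J_q^-$ be the part of $J_q$ preceding $J_{q+1}$, and put $V_q=\{i\in I_{q+1}\mid i>k\}\times J_q^-$. Then*

$$\varphi(X(k,t),t)=\omega_{kb}(t-\kappa_{kb})+\sum_{q=0}^{H-1}\Big((t-\kappa_{Z_q})A(Z_{q+1},\rho_q)-B(Z_{q+1},\rho_q)-\varphi(V_q,t)\Big). \tag{10}$$

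**Proof.** The monotonicity of the keys gives two facts:

(a) if $i\leqslant k$ and $j>b$, then $\kappa_{ij}>t$;

(b) if $i\geqslant k$ and $j\leqslant b$, then $\kappa_{ij}\leqslant t$.

The case $b=0$ follows from (a). Let $b>0$, and let $Y_q$ consist of the pairs with key at most $t$ in the children of $Z_q$ that precede $Z_{q+1}$. The two table terms in (10) together equal $\varphi(Y_q,t)$.

A pair in a child following $Z_{q+1}$ has $i>k$ or $j>b$. By (a), it is not in $X(k,t)$. Among the pairs in the preceding children, those with $i>k$ form exactly the set $V_q$, and $V_q\subseteq Y_q$ by (b). Therefore

$$X(k,t)\cap(Z_q\setminus Z_{q+1})=Y_q\setminus V_q.$$

Summing over $q$ and adding the pair $(k,b)$, which forms $Z_H$ and belongs to $X(k,t)$, gives (10). □

### 3.3. The algorithm

It remains to find $b$ and the ranks $\rho_q$ without binary searches. We keep two lists. The list $\mathcal L$ contains the ordered pairs $(u,v)$ of facilities in row 1, sorted by $L_v-L_u$. It never changes. The list $\mathcal K$ contains the pairs $(i,j)$, sorted by their current keys.

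Algorithm 1 explores the interchanges in row 1. A second copy of all the data, with the rows exchanged, serves row 2. After any move, Algorithm 2 is applied to both copies.

**Algorithm 1** Exploration of the interchanges in row 1.

1. Compute the coordinates, the keys, and the prefix sums of $\omega_{ij}$ and $\omega_{ij}\kappa_{ij}$.
2. Scan $\mathcal L$ to produce the queries $(k,\delta_{kl})$ and $(l-1,\delta_{kl})$, $k<l$, sorted by their second components.
3. Merge the queries with $\mathcal K$, placing pairs before queries in case of a tie.
4. Set to zero a counter for every position $i$ and every cell.
5. **For** each element of the merged list, in order:
   - **if** it is a pair $(i,j)$, increment the counter of $i$ and the counters of the cells containing $(i,j)$;
   - **if** it is a query $(k,t)$, read $b$ and the $\rho_q$ from the counters, and compute $G(k,t)$ by (7) and Proposition 4.
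6. Return the objective values given by Proposition 3.

**Algorithm 2** Updating after an interchange of positions $k<l$ in row $r$.

1. Split $\mathcal K$ into four sublists, according to whether the row-$r$ position of a pair is $k$, is $l$, lies strictly between them, or lies outside $[k,l]$.
2. Recompute the keys and merge the four sublists.
3. **For** $q=0,\dots,H-1$:
   - mark the level-$q$ cells whose block in row $r$ contains $k$ or $l$;
   - scan $\mathcal K$ once to list the pairs of each marked cell in sorted order;
   - rebuild the tables of the marked cells.

**Theorem 3.** *Consider a PROP instance with arbitrary real lengths and any starting solution. After an initialization taking $n^{2+O(1/\log\log n)}$ time and space, the interchange neighborhood of the current solution can be explored, and any chosen interchange performed, in $O(n^2\log\log n)$ worst-case time per iteration.*

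**Proof.** The initialization sorts the lists, tabulates the block of each position at each level, and builds all tables. The cells of one level contain at most $n^2$ pairs in total. By (9), the time and space are

$$O(n^2\log n+n^2H4^\lambda)=n^{2+O(1/\log\log n)}.$$

When Algorithm 1 reaches a query $(k,t)$, it has processed exactly the pairs with key at most $t$. Its counters thus hold the values required by Proposition 4. There are $O(n^2)$ pairs and queries, each costing $O(H)$. The remaining steps also take $O(n^2H)$ time.

In Algorithm 2, all keys in any one sublist change by the same amount. The sublists therefore remain sorted, and merging them takes $O(n^2)$ time. A block containing neither swapped position keeps its facilities and is translated rigidly, so unmarked cells need no update. The scans of $\mathcal K$ take $O(n^2H)$ time.

The marked cells of level $q$ contain at most $2n\cdot2^{\nu-e_q}$ pairs. By (9), rebuilding their tables takes time

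$$O\big(n\,2^{\nu-e_q}D_q^2\big)=O\big(n^22^{-e_q/2}\big).$$

Since $e_q\geqslant q$, these terms sum to $O(n^2)$. An iteration therefore takes $O(n^2H)=O(n^2\log\log n)$ time. □

## 4. Related problems

The $k$-PROP [2] is the version of the PROP with $k$ rows. In the corridor allocation problem (CAP) [20], the assignment of facilities to the two rows is free, so an interchange may involve both rows.

**Corollary 1.** *The $\Omega(n^2\log\log n)$ bound for exploration from scratch with bounded multipliers, and the bounds of Theorem 3, hold for the $k$-PROP with fixed $k\geqslant2$ and for the CAP.*

**Proof.** For the $k$-PROP, the lower bound follows by placing one facility with zero flow in each additional row. For the upper bound, keep one copy of the data for each ordered pair of rows.

The layout of Theorem 1 and the neighbors used in its proof are feasible for the CAP, which gives the lower bound. For the upper bound, let $\mathcal L$ contain all ordered pairs of facilities. Consider swapping $u=p_1(k)$ and $v=p_2(l)$, and put $\delta=L_v-L_u$. The other facilities form two stationary prefixes and two suffixes, translated by $\delta$ and $-\delta$. Costs between pieces of the same row are found as in Proposition 3.

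Costs between pieces of different rows are sums of $\omega_{ij}|t-\kappa_{ij}|$ over products of intervals, with $t\in\{0,\delta,2\delta\}$. These queries are put in sorted order by scanning $\mathcal L$ and merging. By inclusion–exclusion, it suffices to treat products $[1,k']\times[1,l']$. Let $a$ be the number of indices $i$ with $\kappa_{il'}>t$, which one more counter per position of row 2 supplies. The pairs of the product with key at most $t$ form the disjoint union of $X(\min(a,k'),t)$ and $[a+1,k']\times[1,l']$. Proposition 4 therefore gives each sum in $O(H)$ time.

Relative to each piece, the new center of $u$ is $y_l+c\delta$ for some $c\in\{-\frac32,-\frac12,\frac12\}$. For fixed $c$, the order of these numbers as $l$ varies does not depend on $u$. After three sorts, a constant number of merges for each $u$ locates them among the centers. Prefix sums then give the cost between $u$ and each piece. Facility $v$ is treated symmetrically, and the cost between $u$ and $v$ is computed directly. This takes $O(n^2)$ time in total.

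Finally, the move splits $\mathcal K$ into at most nine sorted sublists and invalidates one block per row at each level. The update bound is unchanged. □

Variable neighborhood search often mixes the two types of moves [8]. Our tables can be maintained in that setting as well.

**Corollary 2.** *If PROP solutions are changed by both insertions and interchanges, then the bounds of Theorem 3 hold with amortized time per iteration.*

**Proof.** Proposition 4 only requires the blocks to be nested intervals. Regard them as the nodes of an ordered tree whose leaves are facilities. On an insertion, detach the moved leaf, attach it as a sibling of one of its new neighbors, and delete empty nodes. At most two blocks per level are not translated rigidly. The list $\mathcal K$, viewed as a list of pairs of facilities, splits into three sorted sublists.

Reinitialize after every $s=\lceil n^{1/4}\rceil$ moves, at an amortized cost of $o(n^2)$. In between, each block gains at most $s$ facilities. Only blocks of level $H-1$ gain children, and they have at most $2^\lambda+s$ of them. The additional rebuilding time per move is therefore

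$$O\big(Hsn4^\lambda+n(2^\lambda+s)^3\big)=o(n^2). \qquad\square$$

## 5. Conclusions and future work

We have shown that, for algorithms with bounded multipliers, the interchange neighborhood of the PROP is strictly harder to explore than the insertion neighborhood. Quadratic time is lost as soon as a superlinear number of length differences is allowed. Within a run of local search, maintained tables bring the time per iteration down to $O(n^2\log\log n)$ for arbitrary lengths. These results are asymptotic, and we have not tested the algorithms experimentally. For small integer lengths, the simple procedure in Theorem 2 is the natural choice.

Several questions remain open. For a single exploration, there is a gap between $\Omega(n^2\log\log n)$ and $O(n^2\log n)$. Removing the restriction on multipliers would give a superlinear lower bound for general arithmetic circuits computing an explicit bilinear map, and we know of no such bound. Finally, Theorem 1 does not apply to algorithms that return only a best move, or to the cost of an iteration after superquadratic preprocessing. It would be interesting to know whether quadratic time is attainable in either setting.
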